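# A short proof of the classification of the extreme rays of the 6×6 copositive cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a new proof, with no machine computation, of the classification of the extreme rays of $\mathcal{COP}^6$ due to Afonin, Hildebrand and Dickinson. The list of 44 candidate minimal zero support sets is not used. We show that every extremal copositive matrix is a limit of matrices in which each pair of indices lies in the support of a zero. In order 6 this confines the exceptional extremal matrices with unit diagonal to two explicit families and one further matrix, up to permutation. Deciding extremality within these families gives the full list. The parameter ranges of three cases, as stated in the version of the classification dated December 5, 2019, are corrected on subsets of lower dimension.

**Keywords:** copositive matrix, extreme ray, minimal zero, Gram matrix

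## 1 Introduction

The *copositive cone* $\mathcal{COP}^n$ consists of the real symmetric $n\times n$ matrices whose quadratic form is nonnegative on $\mathbb R^n_+$. Such a matrix is *exceptional* if it is not the sum of a positive semi-definite and a nonnegative matrix, and *extremal* if it spans an extreme ray. Diananda [4] proved that no exceptional matrices exist for $n\le4$. Hall and Newman [8] found the non-exceptional extreme rays, and Hildebrand [9] settled order 5.

Order 6 was treated by Afonin, Hildebrand and Dickinson [1, Theorem 5.1]. They start from 44 candidates for the set of supports of the minimal zeros, obtained by an exhaustive search in [10]. The candidates are examined individually, with most calculations reported in tables, and 19 survive. Building on this result, Hildebrand and Afonin [12] showed that the exceptional extreme rays lie in the closures of five components.

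Here we work in the opposite direction. We first prove that, apart from one matrix, everything lies in two families, the *hexagon matrices* and the *book matrices*. Copositivity is proved once for each family. The book matrices account for 17 of the 19 cases, and their extremality is decided by three short calculations, one for each rank of a $4\times4$ submatrix. The numbered cases enter only at the end, as substitutions. The resulting list agrees with [1] except for the corrections to Cases 7, 8 and 12 given in Section 7. All comparisons refer to the version of [1] dated December 5, 2019.

Several ingredients come from earlier work. Zeros were used by Diananda and Baumert [4, 2]. The tools in Section 3.1 are known, or are variants of results in [2, 5, 6, 7, 10], and we include their proofs. Carrying Gram vectors and a bilinear form along overlapping supports, and examining the resulting monodromy, is the method of [11], developed further in [1]. The splitting of a zero in Proposition 6.6 appears in [1, Section 4]. Proposition 3.8 is close to Sinn's results on extreme rays exposed by regular boundary points of the dual cone [15]. Zero patterns of completely positive factorizations are studied in [13, 14].

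Section 2 disposes of the matrices that are non-exceptional or have a zero on the diagonal. Section 3 contains general tools. The two families are defined in Section 4 and shown to suffice in Section 5. Their extremal members are found in Section 6, and Section 7 states the classification.

### 1.1 Notations

Index sets are written as words, such as $pqa$, and $I+k$ means $I\cup\{k\}$. The principal submatrix on $I$ is $A_I$, and its kernel is regarded as a subspace of $\mathbb R^n$. The unit vectors are $e_i$, and $E_{ij}$ has ones at $(i,j),(j,i)$ and zeros elsewhere. We put $f(t)=(\cos t,\sin t)^T$.

A *zero* of $A$ is a non-zero vector $u\ge0$ with $u^TAu=0$. It is a zero *in* $I$ if $\operatorname{supp}u\subset I$. A *support* of $A$ is the support of a zero. A zero is *minimal* if its support is minimal under inclusion. We say that $A$ *dominates* $G$ if $A-G$ is nonnegative with zero diagonal.

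The set of exceptional extremal matrices in $\mathcal{COP}^6$ with unit diagonal is denoted by $\mathcal E$.

## 2 Non-exceptional and lower order extreme rays

By [8], the non-exceptional extreme rays are spanned by the $E_{ij}$, $i\le j$, and by the matrices $yy^T$ where $y$ has entries of both signs. This is **Case NE**.

A row of a copositive matrix with zero diagonal entry is nonnegative, so it vanishes if the matrix is exceptional and extremal. Adding a zero row and column affects neither property. By [9], the exceptional extremal matrices of order 5 are, up to permutation and positive diagonal scaling, given by
$$T_{ii}=1,\qquad T_{i,i+1}=-\cos\phi_i,\qquad T_{i,i+2}=\cos(\phi_i+\phi_{i+1})\qquad(i\bmod5).$$
Here either all $\phi_i$ vanish, which gives the *Horn matrix*, or they are positive with sum less than $\pi$. Bordered by zeros, these matrices form **Case O5**.

Every other extremal matrix of order 6 is a positive diagonal scaling of an element of $\mathcal E$.

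## 3 General tools

### 3.1 Auxiliary results

Let $u$ be a zero of a copositive matrix $A$. Then $Au\ge0$, with equality on $\operatorname{supp}u$. If $(Au)_k=0$ and $I=\operatorname{supp}u+k$, then $A_I\succeq0$: for $x$ supported in $I$, add a large multiple of $u$ to $x$ or $-x$. In particular, the zeros in a support $I$ are the nonnegative kernel vectors of $A_I$. Hence every zero is a sum of minimal zeros, and a minimal zero is determined by its support up to a factor. Proper subsets of a minimal support carry positive definite submatrices.

We often use the following observation.

**(D)** Suppose that $A_I=G+N$ dominates the Gram matrix $G$ of vectors $v_i$. Then every zero $u$ in $I$ satisfies $\sum u_iv_i=0$, and $N$ vanishes on $\operatorname{supp}u+k$ whenever $k\in I$ and $(Au)_k=0$.

Let $L(A)$ be the space of symmetric matrices $B$ such that $(Bu)_k=0$ whenever $u$ is a minimal zero of $A$ and $(Au)_k=0$. The same implication then holds for all zeros.

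**Lemma 3.1** ([7]). *A non-zero copositive matrix $A$ is extremal if and only if $L(A)=\mathbb RA$.*

*Proof.* If $A=A_1+A_2$ with $A_1,A_2$ copositive, then each zero $u$ of $A$ is a zero of both. So $A_1u,A_2u\ge0$, and $A_1,A_2\in L(A)$.

Conversely, let $B\in L(A)$, and suppose that $A+\varepsilon B$ is not copositive along a sequence $\varepsilon\to0$. Let $x_\varepsilon$ minimize its form on the standard simplex. We may assume that the $x_\varepsilon$ have a common support $I$ and converge to a zero $u$ of $A$. The Lagrange conditions give $((A+\varepsilon B)x_\varepsilon)_i<0$ on $I$. Hence $Au$, and therefore $Bu$, vanishes on $I$. Now $u^T(A+\varepsilon B)x_\varepsilon$ is both zero and negative. Thus $A\pm\varepsilon B$ is copositive for small $\varepsilon$. □

**Lemma 3.2.** *If $A$ is copositive, $A_I\succeq0$ and $k\notin I$, then $A_{I+k}$ dominates a matrix $G\succeq0$ with $G_I=A_I$.*

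*Proof.* The convex quadratic function $w^TAw$ is bounded below on $e_k+\mathbb R^I_+$, so it has a minimizer $w$ there. Subtract $(Aw)_i\ge0$ from the entries $(i,k)$ and $(k,i)$, $i\in I$. The result $G$ satisfies $(Gw)_i=0$ on $I$ and, by complementarity, $w^TGw=w^TAw\ge0$. So $G\succeq0$. □

**Corollary 3.3.** *Let $A\in\mathcal E$. Then*

*(a) the zeros of $A$ span $\mathbb R^6$;*

*(b) $A$ dominates no other copositive matrix, and $|A_{ij}|\le1$;*

*(c) no principal submatrix of order 5 is positive semi-definite;*

*(d) $A(e_i+e_j)\ne0$ for all $i\ne j$.*

*Proof.* If $y$ is orthogonal to all zeros, then $yy^T\in L(A)$, which gives (a). The first part of (b) follows from extremality. Since $E_{ij}\notin L(A)$, the indices $i,j$ lie in a set $\operatorname{supp}u+k$ with $(Au)_k=0$, which gives the second. Lemma 3.2 gives (c). If (d) fails, then $x^TAx$ is a form in the unrestricted variable $x_i-x_j$ and four nonnegative variables. Completing the square leaves a copositive form of order 4, so $A$ is not exceptional by [4]. □

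For a matrix with unit diagonal and entries in $[-1,1]$, write $A_{ij}=-\cos\phi_{ij}$ with $\phi_{ij}\in[0,\pi]$. A triple $ijk$ is *tight* if $\phi_{ij}+\phi_{jk}+\phi_{ki}=\pi$, and *proper* if in addition all three angles are positive.

**Lemma 3.4** (cf. [6]). *The matrix $A_{ijk}$ is copositive if and only if $\phi_{ij}+\phi_{jk}+\phi_{ki}\ge\pi$. It is positive semi-definite and has a zero if and only if $ijk$ is tight. The triple is a minimal support if and only if it is proper.*

*Proof.* Three unit vectors satisfy a nonnegative linear relation exactly when their mutual angles $\pi-\phi_{ij}$ add up to $2\pi$. This gives the last two claims. If the angle sum exceeds $\pi$, the matrix dominates a tight one. If the sum is less than $\pi$, the matrix is dominated by a proper one, and its form is negative at the zero of the latter. □

**Lemma 3.5** (cf. [10]). *Let $A$ be copositive, $A_I\succ0$ and $J\cap I=\emptyset$. Suppose that each $A_{I+k}$, $k\in J$, is positive semi-definite and has a zero. Then $A_{I\cup J}$ dominates a Gram matrix of vectors in $\mathbb R^{|I|}$ that agrees with it in the rows $I$.*

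*Proof.* The zero $u^k$ in $I+k$ has $u^k_k>0$, and $A_{I+k}$ has rank $|I|$. This determines the Gram matrix $G$. For $k,l\in J$ we have $0\le(Au^k)_l=(A-G)_{kl}u^k_k$. □

Call $i$ a *page* of the pair $pq$ if $pqi$ is tight. Suppose that $A_{pq}=\cos\theta$ with $0<\theta<\pi$. For $I=pq$ and its pages, the vectors in Lemma 3.5 are
$$w_p=f(0),\qquad w_q=f(\theta),\qquad w_i=-f(t_i),\qquad t_i=\phi_{pi}\in[0,\theta].\tag{1}$$
The vectors of the pages lie in an open half-plane, so there is no zero in the set of pages. If $pqi$ and $pqj$ are proper, then $w_p,w_i,w_j$ also lie in an open half-plane. Thus:

**(P)** In a copositive matrix, four indices contain at most two proper triples.

**Lemma 3.6** (cf. [5]). *A symmetric matrix $A$ is copositive if, for every index set $I$, either $A_I$ is copositive or there is a zero $u$ in $I$ with $Au\ge0$.*

*Proof.* Otherwise take $x\ge0$ with $x^TAx<0$ and minimal support $I$. Subtracting a suitable multiple of $u$ shrinks the support without increasing the form. □

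The *doubled Horn matrix* is obtained from the Horn matrix by repeating a row and the corresponding column.

**Lemma 3.7.** *Up to permutation, the doubled Horn matrix is the unique element of $\mathcal E$ all of whose minimal supports are pairs.*

*Proof.* Let $A$ be such an element, and let $\Gamma$ be the graph of its entries $-1$. By Lemma 3.4, two indices with a common neighbour have entry 1, so $\Gamma$ has no triangle. By Corollary 3.3(a), no component is bipartite. Hence there is a 5-cycle $p,a,d,b,q$, and the sixth index $c$ has a neighbour, say $d$. Then $A_{ca}=A_{cb}=1$ and $A_{cp}+A_{cq}\ge0$. So $A$ dominates a convex combination of the two doubled Horn matrices in which $c$ repeats $a$ or $b$. Being extremal, it equals one of them.

Conversely, let $c$ repeat $a$. The four zeros on $pa,pc,da,dc$ force rows $a$ and $c$ of any $B\in L(A)$ to coincide. Extremality now follows from that of the Horn matrix. □

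### 3.2 Approximation by rigid matrices

Call a non-zero copositive matrix $A$ *rigid* if its multiples are the only symmetric solutions $B$ of
$$(Bu)_k=0\qquad\text{for all zeros }u\text{ of }A\text{ and all }k\in\operatorname{supp}u.\tag{2}$$
A rigid matrix is extremal. If it has positive diagonal, then *every pair of indices lies in a support*, since otherwise some $E_{ij}$ solves (2).

**Proposition 3.8.** *Every extremal matrix in $\mathcal{COP}^n$ is a limit of rigid matrices.*

*Proof.* Let $m=n(n+1)/2$. The dual cone of $\mathcal{COP}^n$ is $K=\{UU^T:U\in\mathbb R_+^{n\times m}\}$. Restrict the map $U\mapsto UU^T$ to each of the finitely many zero patterns of $U$. Let $Z$ be the set of images of the points where such a restriction has a differential of rank at most $m-2$. By the semi-algebraic Sard theorem [3], $\dim Z\le m-2$.

Let $Y\notin K$. The lines joining $Y$ to $Z$ fill a set of dimension at most $m-1$. So some interior point $X_0$ of $K$ lies on none of them, and the segment from $X_0$ to $Y$ meets $\partial K$ at a point $UU^T\notin Z$. Choose a copositive $A\neq0$ orthogonal to $UU^T$. Then $\langle A,X_0\rangle>0>\langle A,Y\rangle$.

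The non-zero columns of $U$ are zeros of $A$. Hence every solution of (2) is orthogonal to $UV^T+VU^T$ for all $V$ that vanish where $U$ does. These matrices form a space of dimension at least $m-1$, so $A$ is rigid.

Thus every $Y\notin K$ is separated from $K$ by a rigid matrix. By duality, a compact base of $\mathcal{COP}^n$ is the convex hull of the closure of its rigid elements. Its extreme points lie in that closure. □

## 4 Two families

### 4.1 Hexagon matrices

Let $\phi_i\ge0$ be 6-periodic, with $\phi_i+\phi_{i+1}\le\pi$ and $\Sigma=\phi_1+\dots+\phi_6\le2\pi$. For $i\in\mathbb Z$ put $v_i=(-1)^if(x_i)$, where $x_1=0$ and $x_{i+1}=x_i+\phi_i$. Put also $\sigma_i=\phi_i+\phi_{i+1}+\phi_{i+2}$. The *hexagon matrix* $H=H(\phi)$ is defined, with indices modulo 6, by
$$H_{ij}=\langle v_i,v_j\rangle\quad(|i-j|\le2),\qquad H_{i,i+3}=\max(-\cos\sigma_i,-\cos\sigma_{i+3}).$$
Its six consecutive triples are tight. If $\Sigma\in\{0,2\pi\}$, it is the Gram matrix of $v_1,\dots,v_6$. Otherwise $\cos\psi-\cos(\Sigma-\psi)$ has the sign of $\Sigma/2-\psi$ for $\psi\in[0,\Sigma]$, which gives:

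**(H1)** $H_{i,i+3}\ge\langle v_i,v_{i+3}\rangle$, with equality if and only if $\sigma_i\ge\Sigma/2$.

**(H2)** $H_{i,i+4}-\langle v_i,v_{i+4}\rangle$ has the sign of $\Sigma/2-\phi_{i+4}-\phi_{i+5}$.

**Lemma 4.1.** *If $0<\Sigma<2\pi$ and all $\phi_i+\phi_{i+1}<\pi$, then $H$ is copositive, and each minimal support lies in a consecutive triple.*

*Proof.* The submatrices on $1234$, on $6123$, and on at least one of $12345$, $56123$ dominate the Gram matrices of the corresponding consecutive $v_i$. So $Hu\ge0$ for every zero $u$ in $123$, and likewise for the other consecutive triples.

A set without a consecutive triple lies in a rotation of $135$ or $1245$. The triple $135$ has angle sum $3\pi-\Sigma>\pi$. One of $H_{12345}$, $H_{45612}$ dominates a planar Gram matrix, and hence so does $H_{1245}$. Lemma 3.6 gives copositivity.

By (D), the set $1245$ is not a minimal support. Neither is $14$, since $H_{14}>-1$. Finally, $\phi_{14}\ge\min(\sigma_1,2\pi-\sigma_1)$. So the angle sum of $124$ is at least $\pi+2\min(\phi_1,\pi-\phi_2-\phi_3)$, and $124$ is not proper. Up to dihedral symmetry this covers all sets. □

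### 4.2 Book matrices

Here the indices are $p,q,a,b,c,d$, and $Q=abcd$. The letters $a,b,c,d$ also denote points of the unit sphere in $\mathbb R^3$, with spherical distances $|ij|$. The data are:

- numbers $0\le t_a\le t_c\le t_b\le\theta$ with $0<\theta<\pi$, for which we put $\xi=t_c-t_a$ and $\eta=t_b-t_c$;
- points $a,b,c$ with $|ac|\le\xi$ and $|cb|\le\eta$;
- a point $d$ of the possibly degenerate triangle $abc$.

The triangle lies in an open hemisphere, because $\xi+\eta<\pi$. Put $\rho=t_a+|ad|$ and $\rho'=t_b-|bd|$. Since $|ad|+|db|\le|ac|+|cb|$, we have $\rho\le\rho'$.

The *book matrix* $A$ has unit diagonal, and $A_Q$ is the Gram matrix of $a,b,c,-d$. Its other entries are, for $i\in\{a,b,c\}$,
$$A_{pq}=\cos\theta,\quad A_{pi}=-\cos t_i,\quad A_{qi}=-\cos(\theta-t_i),\quad A_{pd}=\cos\rho,\quad A_{qd}=\cos(\theta-\rho').$$
The triples $pqa,pqb,pqc,pad,qbd$ are tight. The family is invariant under the *reversal* $p\leftrightarrow q$, $a\leftrightarrow b$, $t\mapsto\theta-t$. We write
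$$\alpha=t_a,\qquad\beta=\theta-t_b,\qquad\gamma=\pi-\theta,\qquad\delta=\theta-t_c,$$
so that $\xi=\pi-\alpha-\gamma-\delta$ and $\eta=\delta-\beta$.

**Lemma 4.2.** *Every book matrix is copositive. If $\rho=\rho'$, it is not exceptional.*

*Proof.* We exhibit three dominations, with $i,j\in\{a,b,c\}$.

(i) The matrix $A_{pqabc}$ dominates the Gram matrix of the vectors (1), since $|ij|\le|t_i-t_j|$.

(ii) Prolong the arc from $d$ to $a$ by the length $t_a$, to a point $p^*$. Then $|p^*d|=\rho$ and $|p^*i|\le t_a+|ai|\le t_i$. So $A_{Q+p}$ dominates the Gram matrix of $a,b,c,-d,-p^*$. The reversal treats $A_{Q+q}$.

(iii) We have $t_i+|id|\ge t_a+|ai|+|id|\ge\rho$, and likewise $t_i-|id|\le\rho'$. So some $\tau\in[\rho,\rho']$ satisfies $|t_i-\tau|\le|id|$. Then $A_{pqid}$ dominates the Gram matrix of $w_p,w_q,w_i,f(\tau)$.

By (i) and (iii), the zero $u$ in $pqi$ satisfies $Au\ge0$. A set containing no triple $pqi$ either omits one of $p,q$ or lies in $pqd$. So Lemma 3.6 applies. If $\rho=\rho'$, then (i) and (iii) show that $A$ dominates a planar Gram matrix. □

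## 5 Reduction to the two families

Throughout this section $A\in\mathcal E$. By Corollary 3.3(c), all supports have at most four elements.

### 5.1 Blocks

A *block* is a set $Q$ of four indices such that $A_Q$ is positive semi-definite and has a zero. Its *rank* is that of $A_Q$. Its *spine* is the complementary pair, and its *pages* are those of the spine.

**Lemma 5.1.** *Let $Q$ be a block of rank $r$ with spine $pq$.*

*(a) The zeros $u$ in $Q+p$ with $u_p>0$ are proportional modulo $\ker A_Q$, and their sums are zeros.*

*(b) At least $r$ minimal supports contain $pq$. If there are exactly $r$, then zeros as in (a) exist for both $p$ and $q$.*

*Proof.* Write $A_{Q+p}=G+N$ by Lemma 3.2. The zeros in (a) lie in $\ker G$ and vanish at every $i$ with $N_{pi}>0$. This gives (a). So the zeros in $Q+p$ and $Q+q$ span at most $(4-r)+2$ dimensions, and Corollary 3.3(a) gives (b). □

**Proposition 5.2.** *If some block has at least three pages, then up to permutation $A$ is a book matrix or the doubled Horn matrix.*

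*Proof.* Let $Q$ be the block and $pq$ its spine. If $|A_{pq}|=1$, no minimal support strictly contains $pq$, so $Q$ has rank 1. Every triple then contains a pair with entry $\pm1$. Hence all minimal supports are pairs, and Lemma 3.7 applies.

Otherwise use (1), choose pages with $t_a\le t_c\le t_b$, and write $A_Q$ as the Gram matrix of $a,b,c,-d$. Lemma 3.5 gives $|ac|\le\xi$ and $|cb|\le\eta$. So $a,b,c$ lie in an open hemisphere, and the zero in $Q$ places $d$ in their triangle. Lemma 3.4, applied to $pad$ and $qbd$, gives $A_{pd}\ge\cos\rho$ and $A_{qd}\ge\cos(\theta-\rho')$. Thus $A$ dominates the book matrix with these data, and therefore equals it. □

### 5.2 Minimal supports of cardinality 4

**Lemma 5.3.** *A minimal support of cardinality 4 is a block with at least three pages.*

*Proof.* Such a support is a block of rank 3. By Lemma 5.1(b), it suffices to show that there is no second one.

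Suppose there are two. Let $W$ be the set of indices omitted by some minimal support of cardinality 4, so that $|W|\ge3$.

Each index of $W$ is omitted by at most two minimal supports. Indeed, let $Q$ be a minimal support of cardinality 4. Two distinct zeros in $Q+p$ with $p$-th entry 1 differ by a multiple of the positive kernel vector of $A_Q$. One of them would then have five positive entries.

There are at least six minimal supports, and we count their omissions in $W$.

- If $|W|=3$, two supports use four of the at most six omissions. Only $W$ itself can omit nothing. This leaves at most five supports.
- If $|W|=4$, every support omits an index of $W$, and two supports omit two. So four others omit exactly one each. They are the four triples in $W$, contrary to (P).
- If $|W|=5$, every support omits at least two indices of $W$. So there are at most five supports.

Hence $|W|=6$. There are then exactly six minimal supports, and their complements are the edges of two triangles or of a hexagon. In the first case we may assume that $1234,1235,1236$ are minimal supports. Then $A$ is not exceptional, by Lemma 3.5.

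In the second case the minimal supports are the sets of four cyclically consecutive indices, and we argue as in [11]. Choose $v_1,\dots,v_9\in\mathbb R^3$ successively, so that any four consecutive vectors have the Gram matrix prescribed by $A$, with indices modulo 6. Any four consecutive vectors satisfy a positive relation, so $\det(v_j,v_{j+1},v_{j+2})$ alternates in sign. The isometry $v_j\mapsto v_{j+6}$, $j=1,2,3$, is therefore a rotation and fixes some $z\ne0$. The non-zero vector $(\langle z,v_j\rangle)_{j=1}^6$ is orthogonal to all minimal zeros, contrary to Corollary 3.3(a). □

### 5.3 Rigid matrices

In this subsection $A$ is rigid and *no block has three or more pages*. Call a support of cardinality 4 and rank 2 a *flat*. By Lemma 5.3, every support is a proper triple, is a flat, or has rank 1. Recall that every pair of indices lies in a support.

**Lemma 5.4.** *There is a flat.*

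*Proof.* Suppose not, and let $\Gamma$ be the graph of the entries $-1$.

*Case 1: $\Gamma$ has an edge.* Let $R_i$ be the set of indices at distance at least 3 from $i$, infinite distance included. In a support of rank 1 all distances are at most 2, and in a proper triple they are at least 3. So each $x\in R_i$ lies in a proper triple $ixy$ with $y\in R_i$. In particular $|R_i|\ne1$.

No edge $ij$ has $R_i=R_j\ne\emptyset$. Otherwise we may assume that $\phi_{jx}$ is the smallest of the angles between $\{i,j\}$ and $R_i$. A proper triple $ixy$ then gives
$$\pi>\phi_{ix}+\phi_{iy}\ge\phi_{ix}+\phi_{jx}\ge\pi.$$

A component with two, three or four vertices has an edge $ij$ for which $R_i=R_j$ is the complement of the component. A component with five vertices has a vertex with $|R_i|=1$. Hence $\Gamma$ is connected.

The doubled Horn matrix has a block with three pages, namely $abcd$ in the proof of Lemma 3.7. So there is a proper triple $xyz$. Its indices have three distinct neighbours $x',y',z'$, and no others. These neighbours form a path, say with middle vertex $y'$. Then $R_{x'}=\{z\}$, a contradiction.

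*Case 2: $\Gamma$ has no edge.* All supports are proper triples. Each contributes three equations to (2), and 20 are needed, so there are at least seven.

No pair lies in three proper triples. Indeed, let $pqa,pqb,pqc$ be proper, and let $d$ be the sixth index. The triples $abp,abq$ are excluded by (P), and there is no zero in the set of pages $abc$. So $abd$ is proper. Likewise $acd$ and $bcd$ are proper, contrary to (P).

Some index, which we call 0, lies in at least four proper triples. Consider the graph of the pairs $ij$ with $0ij$ proper. It has five vertices, at least four edges, degrees 1 or 2, and no triangle. So it contains a path $1,2,3,4,5$.

By (P), the pair $24$ lies in $124$ or $245$. Reversing the path if necessary, let $124$ be proper. Then $125$, $025$ and $014$ are not tight, since each would put a pair into three proper triples. So $235$ or $245$ is proper. We conclude that $14$ lies in a support inside $1234$, and $25$ in a support inside $2345$.

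We have $\phi_{01}+\phi_{02}<\pi$ and $\phi_{04}+\phi_{05}<\pi$. The last conclusion is symmetric under reversal of the path, so we may assume $\phi_{01}+\phi_{04}<\pi$. Write $A_{01234}=G+N$, where $G$ is the Gram matrix of $v_0=-f(0)$ and $v_i=f((-1)^i\phi_{0i})$. Only $N_{13},N_{24},N_{14}$ can be non-zero. The first two are nonnegative by Lemma 3.5. The third is positive, since $\phi_{14}>\pi-\phi_{01}-\phi_{04}>0$. By (D), no support inside $1234$ contains $14$, a contradiction. □

**Lemma 5.5.** *After a permutation, the six cyclically consecutive triples are proper.*

*Proof.* A flat contains exactly two minimal supports, and it is their union. A triple inside a flat is tight as soon as it contains a support. We need four further facts about a flat $Q$ with spine $pq$.

**(F1)** *Exactly two minimal supports contain $pq$. They are proper triples, and they account for all pages.* This follows from Lemmas 5.1(b) and 5.3 and the bound on the number of pages. By Lemma 5.1 there is also a largest support of the form $S_p+p$ with $S_p\subset Q$. Define $S_q$ in the same way.

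**(F2)** *Every support of cardinality 4 is a flat.* A set of rank 1 meets a proper triple in at most one index. If it had four elements, its complement would lie in both triples of (F1), so it would equal $Q$.

**(F3)** *No zero $u$ in $S_p+q$ has $u_q>0$.* Apply Lemma 3.2 to $Q+p$ and to $Q+q$. By (D), both new Gram vectors lie in the plane of the vectors of $Q$. So $A=G+N$ with $G\succeq0$ and $N$ nonnegative except possibly at $pq$. Moreover $N_{pi}=0$ on $S_p$. A zero as stated would give $0\le(Au)_p=N_{pq}u_q$, and $A$ would not be exceptional.

**(F4)** *A support of cardinality 2 cannot lie in two flats with disjoint spines.* The two flats cover all indices, so this follows from Corollary 3.3(d).

*Case 1: distinct flats have disjoint spines.* Let $Q$ be any flat, with spine $pq$. Then $|S_p|,|S_q|\le2$ by (F2). Let $d,d'$ be the two indices of $Q$ that are not pages. By (F3) they do not both lie in $S_p\cap S_q$, so assume $d\notin S_q$.

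A support containing $qd$ must then contain $p$. As $pqd$ is not tight, this support is a flat $pqdx$. A minimal support through $d$ in it contains $x$. It is not $xd$, by (F4), and it does not contain $q$. So $pxd$ is proper and $S_p=xd$. The other minimal support in $pqdx$ contains $q$, and also $p$ by (F3). Hence $pqx$ is proper.

Now $d'\notin S_p$. The same argument gives a flat $pqd'y$ with $qyd'$ and $pqy$ proper. Disjointness of spines gives $y\neq x$, so the spines are exactly $pq$, $xd$ and $yd'$.

The spine $xd$ has the page $p$, and the spine $yd'$ has the page $q$. Since $Q$ was arbitrary, the two indices of *every* spine are pages of the other two spines, one of each. By (F1) there are no further pages. As $x$ and $y$ are the pages of $pq$, it follows that $d$ is a page of $yd'$, and $d'$ is a page of $xd$. The required cyclic order is $p,x,d,d',y,q$.

*Case 2: there are flats with spines $pq$ and $lq$.* Let $M$ be the set of the other three indices, so that the flats are $M+l$ and $M+p$. Gluing their planar vectors along $M$ gives
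$$A_{M+p+l}=G+\nu E_{pl},\qquad G\succeq0,\quad\operatorname{rank}G=2.$$
Here $\nu\ge0$, because $(Au)_p\ge0$ for a zero $u$ with support $M+l$. By Corollary 3.3(c), $\nu>0$. All zeros that vanish at $q$ lie in the three-dimensional space $\ker G$.

By (F3), every minimal support through $q$ contains $p$ or $l$. Suppose $pql$ is not one of them. Then the two minimal zeros through $qp$ are proportional modulo $\ker G$, by Lemma 5.1(a), and so are the two through $ql$. The zeros would span at most five dimensions. With (P) we obtain:

**(∗)** The minimal supports through $q$ are $qxp$, $qpl$, $qly$, where $M=xyz$.

A support containing $qz$ is thus a flat, consisting of $z$ and one of these triples. It is not $qplz$. Indeed, a minimal zero $u$ through $z$ in that flat would lie in $\ker G$ and satisfy $\nu u_l=(Au)_p=0$ and $\nu u_p=(Au)_l=0$, leaving only $u_z$. By symmetry, assume that $qxpz$ is a flat. Then $zxp$ is tight.

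The spine $ly$ of this flat meets the spine $lq$. Applying (∗) to these two spines, the minimal supports through $l$ are $lpq$, $lqy$, $lyw$ with $w\in\{x,z\}$. The second minimal support of the flat $lxyz$ avoids $l$, so $xyz$ is tight.

The triples $zxp$ and $xyz$ are in fact proper. The pair $xz$ is not a support, by (F4). If $zp$, $yx$ or $yz$ were a support, then $pq$ or $ly$ would lie in a tight triple that is not proper, contrary to (F1).

If $w=z$, the cyclic order $x,p,q,l,y,z$ is as required. Suppose $w=x$, and let $v_p,v_x,v_z,v_y,v_l$ be the vectors of $G$. Add planar vectors $v_q$, $v_{q'}$, $v_{p'}$ realizing the triples $qpx$, $lyq'$, $q'lp'$, where primes denote second copies. In a proper triple $ijk$, the determinants $\Delta_{ij}=\det(v_i,v_j)$, $\Delta_{jk}$, $\Delta_{ki}$ have the same sign. Hence so do
$$\Delta_{qp},\ \Delta_{px},\ \Delta_{xz},\ \Delta_{yx},\ \Delta_{ly},\ \Delta_{q'l},\ \Delta_{p'q'}.$$
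The isometry $(v_p,v_q)\mapsto(v_{p'},v_{q'})$ is therefore a reflection. Projecting the $v_i$ onto its axis gives a non-zero vector of $\mathbb R^6$ orthogonal to $\ker G$ and to the three zeros in (∗). This contradicts Corollary 3.3(a). □

### 5.4 Result

**Theorem 5.6.** *Up to permutation, every $A\in\mathcal E$ is the doubled Horn matrix, a book matrix, or a hexagon matrix with*
$$\phi_i>0,\qquad\phi_i+\phi_{i+1}<\pi,\qquad\Sigma<2\pi.\tag{3}$$

*Proof.* First consider an element of $\mathcal E$ whose consecutive triples are proper, and put $\phi_i=\phi_{i,i+1}$. The triple $135$ gives $\Sigma\le2\pi$. By Lemma 3.5 the matrix dominates $H(\phi)$, so it equals $H(\phi)$.

By Proposition 5.2 we may assume that no block of $A$ has three or more pages. By Proposition 3.8 and scaling, $A$ is a limit of rigid elements of $\mathcal E$, since the non-exceptional matrices form a closed cone. Having a block with at least three pages is a closed condition. So Lemma 5.5 applies to all late terms of the sequence. Passing to a subsequence, we get $A=H(\phi)$ up to permutation, with $0<\Sigma<2\pi$.

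Suppose that $\phi_1+\phi_2=\pi$. Then $13$ is a support, and $1234$ and $6123$ are blocks by (H1). So the pair $61$ has the pages $2,3,5$, and the pair $34$ has the pages $1,2,5$. By (H1), one of their complements $2345$, $5612$ is a block, a contradiction. Thus all $\phi_i+\phi_{i+1}<\pi$.

By Lemma 4.1, the minimal supports are the pairs $\{i,i+1\}$ with $\phi_i=0$ and the triples $\{i,i+1,i+2\}$ with $\phi_i,\phi_{i+1}>0$. If some angle vanishes, there is an $i$ with $\phi_i>0=\phi_{i+1}$, and there are at most five minimal supports. Hence (3) holds. □

## 6 Extremality

We use one principle repeatedly. Suppose that $\sum_{i\in I}u_iv_i=0$ with $u_k\neq0$, and that $B_Iu=0$. Let $P$ be a symmetric bilinear form. If $B_{ij}=P(v_i,v_j)$ on $I\setminus\{k\}$, then the same holds on $I$.

### 6.1 Hexagon matrices

**Proposition 6.1.** *Under (3), $H(\phi)$ is extremal if and only if $\Sigma\ne\pi$ or at least two of $\sigma_1,\sigma_2,\sigma_3$ equal $\pi/2$.*

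*Proof.* The minimal supports are the consecutive triples. The zero $u$ on $123$ has $(Hu)_5>0$, by (H2) and (D), since $\phi_3+\phi_4$ or $\phi_5+\phi_6$ is less than $\Sigma/2$. Together with (H1), this shows that $B\in L(H)$ if and only if some form $P$ on the plane satisfies
$$B_{ij}=P(v_i,v_j)\quad(|i-j|\le2),\qquad B_{i,i+3}=P(v_i,v_{i+3})\quad(\sigma_i\ge\Sigma/2).$$
The first equations are consistent exactly when $P$ is invariant under rotation by $\Sigma$. For $\Sigma\ne\pi$ this makes $P$ a multiple of the scalar product.

For $\Sigma=\pi$ the only constraints come from indices with $\sigma_i=\pi/2$, where $B_{i,i+3}$ is prescribed twice. They read $P(f(x_i),f(x_i+\pi/2))=0$. Each removes one of the two dimensions of traceless forms. Two of them, for distinct $i\in\{1,2,3\}$, are independent, because the corresponding $x_i$ differ by an angle in $(0,\pi/2)$. □

### 6.2 First order conditions for book matrices

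Let $A$ be a book matrix with $\rho<\rho'$. It has positive diagonal and rank at least 2, so it belongs to $\mathcal E$ if it is extremal. Call a pair $ij\subset abc$ *taut* if $|ij|=|t_i-t_j|$. The pair $ab$ is not taut, since $\rho<\rho'$.

Every $B\in L(A)$ satisfies the following conditions, where $P$ is the form on the plane defined by $B_{pp},B_{pq},B_{qq}$ in the basis $w_p,w_q$.

**(E1)** $B_Qu=0$ for all zeros $u$ in $Q$.

**(E2)** $B_{kl}=P(w_k,w_l)$ on $pqa$, $pqb$, $pqc$ and on taut pairs.

**(E3)** $B_Iu=0$ for all zeros $u$ in $I$, for $I=pad$ and $I=qbd$.

If $pad$ is proper, (E3) says that $B$ is given by $P$ on $pad$, with $w_d=f(\rho)$. Otherwise it only defines $B_{pd}$, as $-B_{ad}$ if $\alpha=0$ and as $-B_{pa}$ if $a=d$. When both apply, the two values equal $B_{aa}$. The same holds for $qbd$, with $f(\rho')$.

**Lemma 6.2.** *Let $A$ be extremal, let $u$ be a minimal zero with $(Au)_k=0$, and suppose that $I=\operatorname{supp}u+k$ contains $p$ and $d$. Then either $I=pad$, or $I\subset pacd$ and $A_{pacd}$ is the Gram matrix of $w_p,w_a,w_c,f(\rho)$.*

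*Proof.* We have $3\le|I|\le4$. Apply (D) to the dominations in Lemma 4.2. In (iii) the excess is positive at $pd$ or $qd$, so $q\notin I$. By (ii), each of $a,b,c$ that lies in $I$ satisfies $|p^*i|=t_a+|ai|=t_i$. Hence $b\notin I$.

If $c\in I$, then $ac$ is taut, and it remains to show $|cd|=|t_c-\rho|$. If $t_a>0$, this holds because the arcs from $p^*$ to $c$ and to $d$ both pass through $a$. If $t_a=0$, then $pa$ is a support. So $I=pcd$, or $\operatorname{supp}u$ is $pcd$ or $acd$. Tightness of $pcd$ gives $|cd|=\rho-t_c$, and tightness of $acd$ gives $|cd|=t_c-\rho$. □

**Lemma 6.3.** *Let $A$ be extremal. Then the zeros in $Q$ span $\ker A_Q$, and $L(A)$ is the solution space of (E1)–(E3). If $A_Q$ has rank 3, then $\alpha,\beta>0$ and $d$ is not a vertex of the triangle.*

*Proof.* Suppose that $Q$ contains only one minimal support, as it does in rank 3. Consider the minimal zeros outside $Q$ whose support does not contain $pd$. By (D) and the reversal of Lemma 6.2, they are relations among the vectors (1) and $f(\rho')$. So they span at most four dimensions.

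Hence some minimal support contains $pd$. By Lemma 6.2 it is a proper triple $pid$ with $i\in\{a,c\}$, and $|ad|=t_i-t_a+|id|>0$. Likewise $d\ne b$. If $d=c$, then $E_{ab}\in L(A)$, by Lemma 6.2 and because $ab$ is not taut. So $d$ is not a vertex. The triangle is then non-degenerate, as otherwise $d$ would lie on two of its sides and $Q$ would contain two minimal supports. It follows that $pcd$ is not tight. So $pad$ is proper and $\alpha>0$. Likewise $\beta>0$.

Thus in rank 2 there are two minimal zeros in $Q$. In rank 1 there are three, namely $e_i+e_d$. In all ranks they span the kernel.

Let $B$ satisfy (E1)–(E3). The equations of $L(A)$ that lie within $Q$ follow from (E1), and those that avoid $d$ follow from (D) and (E2). Up to reversal, only the second alternative of Lemma 6.2 remains. If $\xi=0$, then rows $a$ and $c$ coincide in both $A$ and $B$, and the equations reduce to (E3). If $\xi>0$, then $d$ is a linear combination of $a$ and $c$, and $B_Q$ annihilates this relation. So $B$ is given by $P$ on $acd$, and by (E2) and (E3) on all of $pacd$. □

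### 6.3 Extremal book matrices

We keep the assumption $\rho<\rho'$ and distinguish the rank of $A_Q$. Put $F(t)=P(f(t),f(t))$, an arbitrary linear combination of $1,\cos2t,\sin2t$.

**Proposition 6.4.** *If $A_Q$ has rank 1, then $A$ is extremal if and only if $\xi,\eta>0$.*

*Proof.* By (E1), $B_Q=\lambda A_Q$. The remaining constraints are $F(t_a)=F(t_c)=F(t_b)=\lambda$. They force $F$ to be constant exactly when the three angles are distinct. □

In rank 2 the four points lie on a great circle. Let $s_a,s_b,s_c$ be the signed distances of $a,b,c$ from $d$. The zeros in $Q$ span $\ker A_Q$ exactly when these numbers take both signs or two of them vanish.

**Proposition 6.5.** *Let $A_Q$ have rank 2, with kernel spanned by zeros. If neither $pad$ nor $qbd$ is proper, then $A$ is not extremal. Otherwise arrange $\alpha>0$ and $s_a<0$, by reversal and a change of sign. Then $A$ is extremal if and only if one of the following holds:*

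*(A) $\beta>0$ and $s_b>0$;*

*(B) $s_b-s_c=\eta>0$;*

*(C) $s_c-s_a<\xi$ and $\eta+s_b-s_c\notin\{0,\pi\}$, and in addition $\xi+\eta+s_a-s_b\ne\pi$ if $\beta=0$.*

*Proof.* By (E1), $B_Q$ is given by a form $P'$ on the plane of the great circle. Define $F'(s)$ accordingly, and put $h(t,s)=F(t)-F'(s)$. These functions $h$ form a five-dimensional space, and $h\equiv0$ exactly when $B$ is a multiple of $A$.

The forms $P$ and $P'$ correspond under an isometry $s=\pm t+\text{const}$ exactly when $h$ vanishes on that line. So (E2) and (E3) say that $h$ vanishes on the following figure in the $(t,s)$-plane:

- the three points $(t_i,s_i)$;
- the line through the two points of a taut pair, if they are distinct;
- the line through $(t_a,s_a)$ and $(\rho,0)$, if $pad$ is proper;
- the line through $(t_b,s_b)$ and $(\rho',0)$, if $qbd$ is proper.

All these lines have slope $\pm1$. Put $m=t-s$ and $n=t+s$. The functions $h$ vanishing on a line $m=\kappa'$ are the multiples of $\sin(m-\kappa')\sin(n-\kappa)$, with $\kappa$ arbitrary.

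If neither triple is proper, the figure contains at most the lines of $ac$ and $cb$. When both occur their slopes are opposite, since $ab$ is not taut. So the figure lies in two lines of opposite slopes, and $A$ is not extremal.

Now let $\alpha>0$ and $s_a<0$, so that the figure contains the line $m=\rho$. Then $A$ fails to be extremal exactly when, for some $\kappa$, the figure lies in
$$\{m\equiv\rho\}\cup\{n\equiv\kappa\}\pmod\pi.$$
We have $\rho=m_a\le m_c\le m_b$ and $\rho<m_b<2\pi$. Also $m_c<\pi$. This is clear if $s_c\ge0$, and otherwise $s_b>0$ and $m_b=\rho'$.

Under (A) or (B) the figure contains the line $m=m_b$, with $\rho<m_b<\pi$. So no $\kappa$ exists.

Condition (C) says that $m_c\ne\rho$, that $n_b\not\equiv n_c$, and that $m_b\neq\rho+\pi$ if $\beta=0$. Under (C), the point $c$ forces $\kappa\equiv n_c$, and the point $b$ then forces $m_b=\rho+\pi$. So $s_b<0$ and $\beta>0$. But then the figure contains the line $n=n_b$, and again no $\kappa$ exists.

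Suppose that all three conditions fail. If $m_c=\rho$ or $n_b\equiv n_c$, take $\kappa=n_b$. If $\beta=0$ and $m_b=\rho+\pi$, take $\kappa=n_c$. □

In rank 3, with $d$ not a vertex, let $a^*$ be the point where the arc from $a$ through $d$ meets the side $bc$. Put
$$\omega=|da^*|+|db|-|a^*b|,\qquad\text{so that}\quad0\le\omega\le2|db|.$$

**Proposition 6.6.** *Let $A_Q$ have rank 3, let $\alpha,\beta>0$, and let $d$ not be a vertex. Then $A$ is extremal if and only if, possibly after reversal, $bc$ is taut and one of the following holds:*

*(i) $ac$ is taut, and $d$ lies in the interior of the triangle or on the side $ab$;*

*(ii) $ac$ is not taut, $d$ lies in the interior or on the side $ac$, and $\omega\ne\pi$.*

*Proof.* By (E3), $F(\rho)=B_{dd}=F(\rho')$. After subtracting a multiple of $A$ we have $F(t)=\mu\cos(2t-\rho-\rho')$. The unknowns are $\mu,B_{ab},B_{ac},B_{bc},B_{cd}$. They satisfy the four equations $B_Qu=0$, where $u$ is the zero in $Q$, and one equation for each taut pair. So extremality requires a taut pair. Assume that $bc$ is taut, which eliminates $B_{bc}$.

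Split $u=x+y$, with $x$ supported in $ad$ and $y$ in $bc$. We have $u_dd-u_aa=u_bb+u_cc=\lambda a^*$ with $\lambda>0$. Therefore
$$(x-y)^TB_Qu=\lambda^2\bigl(F(t_a+|aa^*|)-F(t_b-|a^*b|)\bigr)=2\lambda^2\mu\sin\omega\sin\varepsilon,\tag{4}$$
where $\varepsilon=\xi+|ca^*|-|aa^*|\in[0,\pi)$. Here $\omega=0$ exactly when $d$ is on $bc$. Also $\varepsilon=0$ exactly when $ac$ is taut and $d$ is on $ac$.

Suppose that $ac$ is not taut. If $u_a=0$, then $B_{ab}$ and $B_{ac}$ occur only in row $a$ of $B_Qu=0$. If $u_c=0$, then $B_{ac}$ and $B_{cd}$ occur only in row $c$. In both cases there is a non-zero solution. If $u_a,u_c>0$, then rows $b,d,c$ determine $B_{ab},B_{cd},B_{ac}$ from $\mu$. By (4), row $a$ becomes $\mu\sin\omega=0$. This gives (ii).

Suppose that $ac$ is taut. If $d$ is on $ac$, then the values of $P$ on $acd$ satisfy rows $a,c,d$ for every $\mu$, and row $b$ only defines $B_{ab}$. So $A$ is not extremal, and likewise if $d$ is on $bc$.

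In the remaining positions, $\mu\ne0$ requires $\omega=\pi$ by (4). It also requires $\omega'=\pi$ for the reversed quantity $\omega'$. But $\omega+\omega'\le2(|db|+|da|)<2\pi$. Hence $\mu=0$, and rows $b$ and $c$ give $B_{ab}=B_{cd}=0$. This gives (i). □

## 7 Classification

We use the case numbers and angles of [1]. Cases NE and O5 were given in Section 2.

**Cases 1–12 and 15–19** are the book matrices listed in Tables 1 and 2.

**Case 13** consists of the hexagon matrices that satisfy (3) and the condition of Proposition 6.1. After a rotation of the indices, $\sigma_i\ge\Sigma/2$ holds for $i=1,2,3$ (Case 13.1) or for $i=1,3,5$ (Case 13.2).

**Case 14** is the doubled Horn matrix.

**Theorem 7.1.** *A matrix spans an extreme ray of $\mathcal{COP}^6$ if and only if it equals $\Pi^TDAD\,\Pi$, where $\Pi$ is a permutation matrix, $D$ is a positive diagonal matrix, and $A$ belongs to one of the Cases NE, O5, 1–19 as defined above.*

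*Proof.* By Section 2, Theorem 5.6, Lemma 3.7 and Proposition 6.1, it remains to list the extremal book matrices. By Lemmas 4.2 and 6.3, they are given by Propositions 6.4–6.6.

In rank 1 we obtain Cases 1, 2, 3, according as both, one or neither of $\alpha,\beta$ vanish.

In rank 2, with $\alpha>0$ and $s_a<0$, there are six sign patterns for $(s_b,s_c)$. They give the following cases.

| signs of $(s_b,s_c)$ | $(0,0)$ | $(0,+)$ | $(-,+)$ | $(+,0)$ | $(+,+)$ | $(+,-)$ |
|---|---|---|---|---|---|---|
| $\beta=0$ | 4 | 6 | 10 | 7 | 9.1, 15′ | 8 |
| $\beta>0$ | 5 | 9.2 | 17 | 15 | 16, 18 | reversal of 16, 18 |

Where two cases are listed, the second is the part with $s_b-s_c=\eta$. Each range in Table 1 is the condition "(A), (B) or (C)", together with
$$|s_c-s_a|\le\xi,\qquad|s_b-s_c|\le\eta,\qquad|s_a|+|s_b|<\xi+\eta,$$
rewritten by the substitution in that row.

In rank 3 we obtain Cases 11, 12, 19, according as $d$ lies on $ab$, on $ac$, or in the interior. The ranges in Table 2 are the conditions of Proposition 6.6, together with the strict triangle inequalities for $abc$ in Case 11 and for $bcd$ in Case 12. □

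The substitutions reproduce the matrices of [1, Section 5] entry by entry. In Case 18, the values $-\phi_3<\phi_6<0$ allowed in [1] arise from ours by exchanging the indices 5 and 6. In Case 19, relations (8) and (9) of [1] are $\omega=\pi$ and $\omega'=\pi$, and they never hold together. The ranges are otherwise equivalent to those of [1], with three exceptions.

1. **Case 7.** The matrices with $\phi_1=\phi_5=\pi/2$ are excluded in [1]. They are extremal, by (B). An example has $\phi_2=\phi_3=\phi_4=\pi/12$.

2. **Case 8.** The matrices with $\phi_2+\phi_3=\phi_5+\phi_6<\pi/2$ and $\phi_1+\phi_6=\phi_3+\phi_4$ are included in [1]. They are not extremal, since (A) and (B) fail and $\eta+s_b-s_c=\pi$. An example is $\phi=\frac\pi{12}(1,2,2,1,2,2)$.

3. **Case 12.** The matrices with $\phi_3+\phi_6+\phi_7=\pi+\phi_4$ are included in [1]. They are not extremal, since $\omega=\pi$. An example is $\phi=\frac\pi{18}(1,1,1,3,1,10,10)$.

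## 8 Conclusion

Apart from the doubled Horn matrix, the exceptional extremal matrices of $\mathcal{COP}^6$ with positive diagonal come from two configurations: a closed strip of six tight triples, and a point in a spherical triangle. The numerous cases of the classification mostly record the degenerate positions of the second configuration.

Proposition 3.8 holds in every order. To show that a closed set contains all extreme rays of $\mathcal{COP}^n$, it therefore suffices to treat the rigid matrices. The count in Lemma 5.1 is specific to order 6, where the complement of a block is a pair.

## References

[1] A. Afonin, R. Hildebrand, and P. J. C. Dickinson. The extreme rays of the 6×6 copositive cone. Preprint, version of December 5, 2019.

[2] L. D. Baumert. Extreme copositive quadratic forms. *Pacific J. Math.*, 19:197–204, 1966.

[3] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

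[4] P. H. Diananda. On nonnegative forms in real variables some or all of which are nonnegative. *Proc. Cambridge Philos. Soc.*, 58:17–25, 1962.

[5] P. J. C. Dickinson. A new certificate for copositivity. *Linear Algebra Appl.*, 569:15–37, 2019.

[6] P. J. C. Dickinson, M. Dür, L. Gijben, and R. Hildebrand. Irreducible elements of the copositive cone. *Linear Algebra Appl.*, 439:1605–1626, 2013.

[7] P. J. C. Dickinson and R. Hildebrand. Considering copositivity locally. *J. Math. Anal. Appl.*, 437:1184–1195, 2016.

[8] M. Hall and M. Newman. Copositive and completely positive quadratic forms. *Proc. Cambridge Philos. Soc.*, 59:329–339, 1963.

[9] R. Hildebrand. The extreme rays of the 5×5 copositive cone. *Linear Algebra Appl.*, 437:1538–1547, 2012.

[10] R. Hildebrand. Minimal zeros of copositive matrices. *Linear Algebra Appl.*, 459:154–174, 2014.

[11] R. Hildebrand. Copositive matrices with circulant zero support set. *Linear Algebra Appl.*, 514:1–46, 2017.

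[12] R. Hildebrand and A. Afonin. On the structure of the 6×6 copositive cone. arXiv:2209.08039.

[13] R. Krone and K. Kubjas. Uniqueness of nonnegative matrix factorizations by rigidity theory. arXiv:1902.02868.

[14] M. Pfeffer and J. A. Samper. The cone of 5×5 completely positive matrices. arXiv:2108.11928.

[15] R. Sinn. Algebraic boundaries of convex semi-algebraic sets. arXiv:1405.7822.

## Tables

We abbreviate $\Phi_{ij\dots}=\phi_i+\phi_j+\cdots$. All $\phi_i$ are positive, except that $\phi_6$ may vanish in Case 18. The second column gives the positions of $p,q,a,b,c,d$ in the matrices of [1].

| Case | $pqabcd$ | $\alpha,\beta,\gamma,\delta$ | $s_a,s_b,s_c$ | Range |
|---|---|---|---|---|
| 1 | 653241 | $0,0,\phi_2,\phi_1$ | $0,0,0$ | $\Phi_{12}<\pi$ |
| 2 | 562341 | $0,\phi_2,\phi_1,\phi_3$ | $0,0,0$ | $\phi_2<\phi_3<\pi-\phi_1$ |
| 3 | 562431 | $\pi-\Phi_{12},\phi_4,\phi_1,\phi_3$ | $0,0,0$ | $\phi_4<\phi_3<\phi_2<\pi-\phi_1$ |
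| 4 | 546231 | $\phi_3,0,\phi_2,\phi_1$ | $-\phi_4,0,0$ | $\Phi_{1234}<\pi$ |
| 5 | 465321 | $\phi_2,\phi_3,\phi_1,\phi_4$ | $-\phi_5,0,0$ | $\Phi_{1245}<\pi$, $\phi_3<\phi_4$ |
| 6 | 425163 | $\phi_3,0,\phi_2,\pi-\Phi_{24}$ | $-\phi_1,0,\phi_5$ | $\Phi_{135}<\phi_4$, $\Phi_{245}<\pi$ |
| 7 | 453162 | $\phi_3,0,\phi_4,\phi_5$ | $-\phi_2,\phi_1,0$ | $\Phi_{2345}<\pi$; either $\phi_1=\phi_5$, or $\phi_1<\phi_5$ and $\Phi_{15}\ne\pi$ |
| 8 | 624153 | $\phi_4,0,\phi_5,\pi-\Phi_{56}$ | $-\phi_1,\phi_2,-\phi_3$ | $\Phi_{34}\le\Phi_{16}$, $\Phi_{14}<\Phi_{36}$; either $\Phi_{2356}=\pi$, or $\Phi_{2356}<\pi$ and $\Phi_{23}\ne\Phi_{56}$ |
| 9.1 | 314256 | $\phi_1,0,\phi_2,\pi-\Phi_{23}$ | $-\phi_4,\phi_5,\phi_6$ | $\Phi_{146}<\phi_3$, $\Phi_{23}+\lvert\phi_5-\phi_6\rvert<\pi$, $\Phi_{236}\ne\phi_5$ |
| 9.2 | 463251 | $\phi_1,\phi_5,\phi_4,\phi_6$ | $-\phi_2,0,\pi-\Phi_{23}$ | $\Phi_{146}<\phi_3$, $\pi+\phi_5-\phi_6<\Phi_{23}<\pi$ |
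| 10 | 315246 | $\phi_3,0,\phi_2,\pi-\Phi_{12}$ | $-\phi_6,-\phi_5,\phi_4$ | $\Phi_{346}<\phi_1$, $\Phi_{1245}<\pi$, $\Phi_{236}\ne\phi_5$ |
| 15 | 563421 | $\phi_3,\phi_4,\phi_5,\phi_6$ | $-\phi_2,\phi_1,0$ | $\Phi_{12345}<\pi$, $\Phi_{2356}\le\pi$, $\Phi_{14}\le\phi_6$ |
| 15′ | 315246 | $\phi_3,0,\phi_2,\phi_1$ | $-\phi_5,\Phi_{14},\phi_4$ | $\Phi_{12345}<\pi$ (the part $\phi_6=\Phi_{14}$ of Case 15) |
| 16 | 123456 | $\phi_1,\phi_3,\phi_2,\phi_4$ | $-\phi_5,\phi_6,\phi_7$ | $\Phi_{12457}\le\pi$, $\Phi_{36}<\Phi_{47}$, $\Phi_{37}\le\Phi_{46}$ |
| 17 | 123456 | $\phi_1,\phi_3,\phi_2,\phi_4$ | $-\phi_5,-\phi_6,\phi_7$ | $\Phi_{12457}<\pi$, $\Phi_{367}<\phi_4$ |
| 18 | 213564 | $\phi_5,\phi_3,\phi_4,\Phi_{36}$ | $-\phi_1,\phi_2,\phi_2-\phi_6$ | $\Phi_{12345}<\pi$, $0\le\phi_6<\phi_2$ |

Table 1: Extremal book matrices with $A_Q$ of rank 1 or 2.

| Case | $pqabcd$ | $\alpha,\beta,\gamma,\delta$ | $\lvert ad\rvert,\lvert bd\rvert,\lvert ac\rvert$ | Position of $d$ | Range |
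|---|---|---|---|---|---|
| 11 | 123456 | $\phi_1,\phi_3,\phi_2,\phi_6$ | $\phi_4,\phi_5,\pi-\Phi_{126}$ | on $ab$ | $\Phi_{12345}<\pi$, $\lvert\pi-\Phi_{12}+\phi_3-2\phi_6\rvert<\Phi_{45}$ |
| 12 | 123456 | $\phi_1,\phi_3,\phi_2,\phi_4$ | $\phi_5,\phi_6,\Phi_{57}$ | on $ac$ | $\Phi_{12457}<\pi$, $\lvert\phi_6-\phi_7\rvert<\phi_4-\phi_3<\Phi_{67}$, $\Phi_{367}\ne\pi+\phi_4$ |
| 19 | 152463 | $\phi_4,\phi_2,\phi_3,\phi_6$ | $\phi_5,\phi_1,\pi-\phi_7$ | interior | $\phi_2<\phi_6$; either $\Phi_{346}=\phi_7$, or $\Phi_{346}<\phi_7$ and $\omega\ne\pi$ |

Table 2: Extremal book matrices with $A_Q$ of rank 3. In each row $abc$ is any non-degenerate triangle with $|bc|=\eta$ that realizes the stated distances and position of $d$.
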